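# A Short Convergence Proof for the Deterministic Annealing Neural Network under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The main theorem of Wang (1994) asserts that the steady state of the deterministic annealing neural network solves a convex program whenever the temperature obeys a certain lower bound. That theorem is shown to be false as printed, and a corrected version is derived from one differential inequality. Suppose that the activation function is the gradient of a convex function, that an optimal solution lies in its range (or in the closed cube, for the sigmoid), and that the temperature is positive and tends to zero with divergent integral. Then every steady state is optimal. If the optimal set is bounded and lies in the interior of the range (or in the closed cube, for the sigmoid), then the state approaches that set. It converges if, in addition, the optimum is unique or Wang's bound holds. Three examples show that the divergent integral, the gradient structure, and the boundedness cannot be omitted.*

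**Keywords**—Recurrent neural network, Convex programming, Deterministic annealing, Convergence analysis.

## 1. INTRODUCTION

A convex program can be solved by letting a dynamical system descend a weighted sum of the objective and a penalty for constraint violation. Tank and Hopfield (1986) and Kennedy and Chua (1988) developed circuits of this kind with fixed weights. Wang (1994) multiplied the objective by a vanishing temperature and stated three theorems: the state converges, its limit is feasible, and, under a lower bound on the temperature, its limit is optimal. The proof of the third and main theorem uses a time at which the trajectory is at an optimal solution. No such time need exist, and the theorem is false (Example 1). It therefore cannot be proved as printed.

For the identity activation, the same system has been studied in hierarchical minimization. Cabot (2004) showed in finite dimensions that the state approaches the optimal set, and identified divergence of the integral of the temperature as the relevant condition. Attouch and Czarnecki (2010) proved weak convergence in Hilbert space under growth conditions, using several lemmas, two energy functions, and Opial's lemma. Boţ et al. (2025) obtained rates under related conditions. Cabot (2005) and Dempe et al. (2019) treated proximal iterations. Their argument follows the distance to the optimal set and separates cases according to whether the objective eventually stays above its optimal value. The proof of Dempe et al. also uses further subcases and recession cones, although part of its length is due to discretization. Nonlinear activations correspond to mirror descent (Nemirovski & Yudin, 1983), of which Amini and Yousefian (2019) studied a regularized discrete version.

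In this paper, Wang's theorem is corrected and given a short, self-contained proof. Optimality of a steady state takes a few lines. It requires a gradient activation, an optimal solution within reach of that activation, and a temperature with divergent integral. Existence of the steady state takes one further argument and the additional hypotheses of Theorem 1, including a bounded optimal set.

The main tools are borrowed. The Lyapunov function is the Fenchel coupling of Mertikopoulos and Sandholm (2016), a form of the Bregman distance used by Alvarez, Bolte, and Brahic (2004). Looking back to the last time at which the objective was small is the device of Cabot (2005) and Dempe et al. (2019). The simplification comes from two changes. A vanishing tolerance merges their cases into one, and the comparison point is chosen after a subsequence has been extracted. No projection, recession cone, growth condition, or lower bound on the objective is then needed, and the sigmoid is covered by the same argument as the identity.

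Sections 2 and 3 set up the program and the network. Section 4 proves the three theorems in Wang's order, each independently of the others. Section 5 draws consequences for design, Section 6 gives the counterexamples, and Section 7 concludes.

## 2. PROBLEM REFORMULATION

Let $f,p:\mathbf R^N\to\mathbf R$ be convex and differentiable, hence continuously differentiable, with $p\ge0$. Let $K\subseteq\mathbf R^N$ be closed and convex. The program is

$$\text{minimize } f(v)\quad\text{subject to } p(v)=0,\ v\in K. \tag{1}$$

The choice $K=\mathbf R^N$ gives Wang's eqns (16) and (17). Other choices describe bounds enforced by the activation function, such as nonnegativity in a linear program. The feasible set is denoted by $\hat V$, the optimal set by $S$, and the optimal value by $f^*$. We assume that $S$ is nonempty.

## 3. NETWORK DYNAMICS

The network is

$$\dot u=-T(t)\nabla f(v)-\nabla p(v),\qquad v=F(u). \tag{2}$$

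Throughout, the activation function $F$ is continuous with range $V\subseteq K$, and the temperature $T$ is continuous, positive, and tends to zero. As in Wang (1994), we consider solutions defined for all $t\ge0$. A *steady state* is a limit $\bar v=\lim_{t\to\infty}v(t)$. It necessarily lies in $K$.

When $F$ is continuously differentiable with Jacobian $J$, set

$$a=\nabla f^TJ\nabla f,\quad b=\nabla f^TJ\nabla p,\quad b'=\nabla p^TJ\nabla f,\quad c=\nabla p^TJ\nabla p$$

along the trajectory. Wang's Theorem 3 claims that the steady state is optimal if $J$ is nonzero and positive semidefinite, $\nabla f\neq0$, $\dot T<0$, and

$$T(t)\ge\max\left\{0,\frac{c-b}{a-b'}\right\}\qquad(t\ge0). \tag{W}$$

Write $\dot f$ and $\dot p$ for derivatives along the trajectory. Then $\dot f=-(Ta+b)$ and $\dot p=-(Tb'+c)$. Hence, whenever $a>b'$, condition (W) says exactly that $\dot f\le\dot p$.

Call $F$ a *gradient activation* if $F=\nabla\Phi$ for a convex function $\Phi$. For continuously differentiable $F$, this means that $J$ is everywhere symmetric and positive semidefinite. Every *uncoupled* activation, $v_i=F_i(u_i)$ with each $F_i$ nondecreasing, is of this kind.

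Call a point $z$ *admissible* if $\Phi(u)-z^Tu$ is bounded below, and then put

$$D_z(u)=\Phi(u)-z^Tu-\inf_w\,[\Phi(w)-z^Tw]\ \ge0 .$$

Every point $z=F(w)$ of $V$ is admissible, since the infimum is attained at $w$. For the sigmoid, so is every point of the closed cube (Section 5.1).

Because $\nabla D_z(u)=F(u)-z$, convexity of $f$ and $p$ gives, for every admissible $z\in S$,

$$\frac{d}{dt}D_z(u)=-(v-z)^T[T\nabla f(v)+\nabla p(v)]\le-T\,G, \tag{3}$$

where

$$G(t)=f(v(t))-f^*+\frac{p(v(t))}{T(t)} .$$

## 4. CONVERGENCE ANALYSIS

Optimality of a steady state follows from eqn (3) alone (Section 4.3). Its existence uses two small lemmas as well.

### 4.1. Asymptotic Stability

The first lemma is the reciprocity property familiar from mirror descent (see Mertikopoulos & Zhou, 2019). Its proof is in the Appendix.

**LEMMA 1.** *Let $F$ be a gradient activation and $z$ an admissible point. If $F$ is uncoupled or $z$ is interior to $V$, then $D_z(u_k)\to0$ if and only if $F(u_k)\to z$.*

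**LEMMA 2.** *If $F$ is a continuously differentiable gradient activation and* (W) *holds, then $f(v(t))$ is nonincreasing.*

*Proof.* Here $a\ge0$ and $b=b'$. If $b\ge0$, then $\dot f=-(Ta+b)\le0$. If $b<0$, then $a>b'$, so (W) gives $\dot f\le\dot p$. Hence $(1+T)\dot f\le T\dot f+\dot p=-\dot u^TJ\dot u\le0$. ■

**THEOREM 1.** *Let $F$ be a gradient activation, let $\int_0^\infty T\,dt=\infty$, and let $S$ be bounded. Assume that either $F$ is uncoupled and every point of $S$ is admissible, or $S$ lies in the interior of $V$. Then $\operatorname{dist}(v(t),S)\to0$. If, in addition, $S$ is a single point, or $F$ is continuously differentiable and* (W) *holds, then $v(t)$ converges to an optimal solution.*

*Proof.* Put $\tau(t)=1+\int_0^tT$, and call a time $t$ *good* if $G(t)\le1/\tau(t)$. The good times form a closed set. At all other times, eqn (3) shows that $D_z(u)+\ln\tau$ decreases for every $z\in S$. Since $D_z\ge0$ and $\ln\tau\to\infty$, there are arbitrarily large good times.

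Take any sequence $t_k\to\infty$, and let $s_k$ be the last good time not exceeding $t_k$. Then $s_k\to\infty$ and

$$D_z(u(t_k))\le D_z(u(s_k))\qquad\text{for all }z\in S. \tag{4}$$

The convex set

$$C_k=\{x\in K:\ f(x)-f^*+p(x)/T(s_k)\le1/\tau(s_k)\}$$

contains $S$ and $v(s_k)$. Any cluster point $x$ of points $x_k\in C_k$ lies in $S$: dropping the term in $p$ gives $f(x)\le f^*$, and multiplying by $T(s_k)\to0$ gives $p(x)=0$. It follows that $v(s_k)$ is bounded. Otherwise, by convexity, a fixed sphere enclosing $S$ and disjoint from it would meet infinitely many $C_k$, and would contain such a cluster point.

Pass to a subsequence with $v(s_k)\to z\in S$. Lemma 1 gives $D_z(u(s_k))\to0$, eqn (4) gives $D_z(u(t_k))\to0$, and Lemma 1 again gives $v(t_k)\to z$. Since the original sequence was arbitrary, $\operatorname{dist}(v(t),S)\to0$. This also settles the case of a unique optimum.

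Under (W), Lemma 2 gives $f(v(t))\ge f(z)=f^*$ for all $t$, so $G\ge0$. By eqn (3), $D_z(u(t))$ is nonincreasing. It tends to zero along $t_k$, hence as $t\to\infty$, and Lemma 1 gives $v(t)\to z$. ■

**REMARK.** When there are several optimal solutions and (W) fails, only convergence to the set $S$ is claimed.

### 4.2. Solution Feasibility

Feasibility needs neither a symmetric Jacobian nor slow cooling. It is enough that $F$ be *monotone*, meaning $[F(u)-F(w)]^T(u-w)\ge0$ for all $u,w$. This holds whenever $J$ is everywhere positive semidefinite. The proof averages eqn (2) over time, a known device for mirror flows (e.g., Chen, Fan, & So, 2026).

**THEOREM 2.** *If $F$ is monotone and the closure of $V$ contains a feasible point, then every steady state is feasible.*

*Proof.* If $v(t)\to\bar v$, then $\dot u\to-\nabla p(\bar v)$, and so $u(t)/t\to-\nabla p(\bar v)$. Divide $[v(t)-F(w)]^T[u(t)-w]\ge0$ by $t$ and pass to the limit. This gives $\nabla p(\bar v)^T[F(w)-\bar v]\ge0$, so $p(F(w))\ge p(\bar v)$ by convexity. Letting $F(w)$ approach a feasible point yields $p(\bar v)=0$. ■

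### 4.3. Solution Optimality

The following is the corrected main theorem.

**THEOREM 3.** *Let $F$ be a gradient activation, let some optimal solution $z$ be admissible, and let $\int_0^\infty T\,dt=\infty$. Then every steady state is an optimal solution of* (1).

*Proof.* Suppose that $v(t)\to\bar v\notin S$. Then $p(\bar v)>0$ or $f(\bar v)>f^*$. In either case there is a $\delta>0$ such that $G(t)\ge\delta$ for all large $t$. Integrating eqn (3) gives $D_z(u(t))\to-\infty$, which contradicts $D_z\ge0$. ■

**REMARK.** Theorem 3 does not use (W), $\dot T<0$, $J\neq0$, or $\nabla f\ne0$. Of the hypotheses it adds, admissibility follows from the design requirement $\hat V\subseteq V$ in Section 6.1 of Wang (1994). The other two cannot be omitted even when all of Wang's hypotheses hold (Examples 1 and 2).

## 5. DESIGN METHODOLOGY

### 5.1. Activation Function

Both activations recommended by Wang are uncoupled. For $F(u)=\xi u$ with $\xi>0$, every point is admissible and $D_z(u)=\|v-z\|^2/(2\xi)$. For the sigmoid $F_i(u_i)=v_{\max}/(1+e^{-\xi u_i})$,

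$$\Phi(u)=\frac{v_{\max}}{\xi}\sum_{i=1}^N\ln(1+e^{\xi u_i})\ \ge\ v_{\max}\sum_{i=1}^N\max\{0,u_i\}\ \ge\ z^Tu$$

for every $z\in[0,v_{\max}]^N$. Thus the whole closed cube is admissible. If this cube is taken as $K$, then $S$ is automatically bounded, and Theorem 1 applies whenever $\int_0^\infty T\,dt=\infty$.

For coupled activations, the interior condition in Theorem 1 cannot simply be deleted. Bolte and Pauwels (2022, Section 5.9) constructed a continuous Legendre function $h$ on $[-1,1]^2$ and a linear function $f$ for which $\dot v=-[\nabla^2h(v)]^{-1}\nabla f$ has a nonconvergent solution. After a change of time, this is eqn (2) with $p=0$, $K=[-1,1]^2$, and $\Phi$ the convex conjugate of $h$.

### 5.2. Temperature Parameter

Wang proposed three schedules, with $\alpha>1$ and $\beta,\eta>0$. The logarithmic schedule $\beta[\log_\alpha(t+\alpha)]^{-\eta}$ always has divergent integral. The polynomial schedule $\beta(1+t)^{-\eta}$ does so exactly when $\eta\le1$. The exponential schedule $\beta\alpha^{-\eta t}$ never does.

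When the integral is finite, (W) still yields an error bound. Assume the hypotheses of Lemma 2, let $z\in S$ be admissible, and let $\bar v$ be a steady state. Then $p(\bar v)=0$, since otherwise $TG\to p(\bar v)>0$ and eqn (3) would make $D_z$ negative. Lemma 2 gives $G\ge f(\bar v)-f^*$, and integrating eqn (3) gives

$$0\le f(\bar v)-f^*\le\frac{D_z(u(0))}{\int_0^\infty T\,dt}. \tag{5}$$

For the sigmoid started at $u(0)=0$, the numerator is at most $Nv_{\max}(\ln2)/\xi$. Under (W), a large gain therefore makes the error small, although it need not make it zero.

## 6. ILLUSTRATIVE EXAMPLES

Each example satisfies all the hypotheses of Wang's Theorem 3. Unless stated otherwise, $K=\mathbf R^N$.

**EXAMPLE 1** (finite integral). Minimize $v_1$ subject to $v_1\ge0$ and $v_2=0$. Take

$$p=\tfrac12\min\{v_1,0\}^2+\tfrac12v_2^2,\qquad F(u)=u,\qquad T=e^{-t}.$$

Then $v(t)=(1+e^{-t},e^{-t})$ solves eqn (2). Here $a=1$, $b=b'=0$, and $c=e^{-2t}$, so (W) reads $e^{-t}\ge e^{-2t}$ and holds. The steady state is $(1,0)$, but the only optimal solution is $(0,0)$.

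The failure is not special to this schedule. Minimize the scalar $v$ over $K=[0,v_{\max}]$ with $p=0$ and the sigmoid activation. Then (W) reads $T\ge0$, and $u(t)=u(0)-\int_0^tT$. From every initial state, the steady state is optimal if and only if $\int_0^\infty T\,dt=\infty$.

The remaining examples share a penalty, built from the constraint in Duffin's classical example of a duality gap. Write $v=(x,y)$ with $x$ scalar, let $R=\|v\|$, and put $p=\frac12(R-x)^2$. This function is convex and continuously differentiable, and it vanishes exactly on the ray $x\ge0$, $y=0$. Away from the origin,

$$\partial_xp=-q,\qquad \nabla_yp=(1-x/R)\,y,\qquad\text{where } q=(R-x)^2/R .$$

**EXAMPLE 2** (nonsymmetric Jacobian). Let $y\in\mathbf C\cong\mathbf R^2$ and $f=x$, so that the origin is the only optimal solution. Take

$$F(u_1,w)=\big(u_1,\ (|w|^2+i)w\big).$$

This map is onto $\mathbf R^3$. Its Jacobian is the Hessian of $u_1^2/2+|w|^4/4$ plus a skew matrix, so it is positive semidefinite but not symmetric.

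Set $w=\rho e^{i\theta}$ and $x=u_1=1+\rho$, so that $R^2=(1+\rho)^2+\rho^2+\rho^6$. Equation (2) holds if we define $\rho$, $\theta$, and $T$ by

$$\dot\rho=-(1-x/R)\rho^3,\qquad\dot\theta=-(1-x/R),\qquad T=q-\dot\rho .$$

The quantities $\dot\rho$, $T$, and $p$ are analytic functions of $\rho$ near zero, with

$$\dot\rho=-\tfrac12\rho^5+O(\rho^6),\qquad T=\tfrac14\rho^4+O(\rho^5),\qquad p=\tfrac18\rho^4+O(\rho^5).$$

Choose $\rho(0)>0$ small. Then $\rho$ and $T$ decrease to zero, with $\dot T<0$. Since $T\sim-\dot\rho/(2\rho)$, the integral of $T$ diverges. Moreover $a-b'=1+q>0$ and $\dot f-\dot p=[1+O(\rho^3)]\dot\rho<0$, so (W) holds. Yet the state converges to $(1,0)$, which is not optimal.

**EXAMPLE 3** (unbounded optimal set). Let $y\in\mathbf R$, $f=-y$, and $F(u)=u$. The whole feasible ray is optimal. Equation (2) holds along the curve $y=2-1/x$ if we define $x$ and $T$ by

$$\dot x=q,\qquad T=\partial_yp+q/x^2 .$$

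On this curve, $q=4x^{-3}+O(x^{-4})$ and $T=4x^{-2}+O(x^{-3})$ are analytic in $1/x$ for large $x$. Choose $x(0)$ large. Then $x$ increases to infinity and $T$ decreases to zero, with $\dot T<0$. Since $T\sim x\dot x$, the integral of $T$ diverges.

Condition (W) reads $T\ge\partial_yp+q^2/(1+\partial_yp)$, and it holds because $\partial_yp>0$ and $q\le x^{-2}$. Yet there is no steady state, and $\operatorname{dist}(v(t),S)\to2$. Boundedness therefore cannot be omitted from Theorem 1. The example also refutes Wang's Theorem 1, which asserts that a steady state always exists.

## 7. CONCLUSIONS

Wang's lower bound on the temperature does not ensure optimality. For a gradient activation with an admissible optimal solution, a vanishing temperature with divergent integral does ensure that every steady state is optimal, and the proof is one integration of eqn (3). Under the further hypotheses of Theorem 1, the same inequality shows that the state approaches the optimal set. In that setting Wang's bound has a different role: it makes the objective monotone, and so forces convergence to a single optimal solution.

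## APPENDIX

*Proof of Lemma 1.* The function $D=D_z$ is convex and continuously differentiable, with infimum zero. We must show that $D(u_k)\to0$ if and only if $\nabla D(u_k)\to0$, and we may pass to subsequences to do so. If $u_k$ converges, both conditions say that its limit minimizes $D$. This settles bounded sequences.

Suppose that $z$ is interior to $V$. For some $r>0$, the points $z\pm re_i$ are admissible for all coordinate vectors $e_i$. Together with convexity, this gives a constant $M$ such that

$$r\|u\|_\infty-M\le D(u)\le D(0)+\nabla D(u)^Tu .$$

Either condition therefore forces $u_k$ to be bounded.

Suppose that $F$ is uncoupled. Then $D$ is a sum of convex functions of one variable, each with infimum zero, so we may take $N=1$. By symmetry, only the case $u_k\to+\infty$ remains. If $D'$ is positive somewhere, both conditions fail. Otherwise $D$ is nonincreasing, so $D(u_k)\to0$. Also $D'(u_k)\to\sup D'$, which is zero because $D$ is bounded below. Thus both conditions hold. ■

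## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $u$, $v$ | net input and activation state |
| $f$, $p$ | objective and penalty functions |
| $F$, $J$, $\Phi$ | activation function, its Jacobian, and its potential |
| $V$, $K$ | range of $F$ and a closed convex set containing it |
| $\hat V$, $S$, $f^*$ | feasible set, optimal set, and optimal value |
| $T$, $\tau$ | temperature and one plus its integral |
| $D_z$ | Lyapunov function attached to an admissible point $z$ |
| $G$ | penalized objective gap $f-f^*+p/T$ |
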